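\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{From $f(A)V$ to $f(A)$: error bounds for global Krylov methods with a few random columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A global Krylov method, such as the global extended-rational Arnoldi method, approximates $f(A)V$ by $r(A)V$, where one scalar function $r$ serves all $p$ columns of the block $V$. The function $r$ is fitted to $V$, and we ask whether $r(A)$ approximates $f(A)$ when $A$ is not normal. Let $V$ be Gaussian, with $p\ge3$ real or $p\ge2$ complex columns, and let $\Omega\ne\mathbb{C}$ be a simply connected domain containing the numerical range of $A$. We prove that, with high probability, every analytic error function that is bounded by one on $\Omega$ and has size $\varepsilon$ on $V$ has size $O(\varepsilon^{(p-1)/(p+1)}\log^{5/2}(e/\varepsilon))$ as a matrix. Sizes are normalized Frobenius norms. The constant depends only on $p$, the failure probability and the conformal gap between the numerical range and the boundary of $\Omega$. It does not depend on the order or the eigenvectors of $A$, the number of steps or the shifts. The exponent is best possible for every odd $p\ge3$, and it cannot exceed $p/(p+2)$ for even $p$. For one column no positive exponent is possible. The bound is applied to shifted linear systems, the matrix exponential and the ideal Arnoldi problem.
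\end{abstract}

\section{Introduction}
Let $A\in\mathbb{C}^{n\times n}$, and let $V$ be a block of $p\ll n$ columns. Global Krylov methods \cite{JMS,FLS} approximate $f(A)V$ by a projection in the Frobenius inner product. Bentbib, El Ghomari and Jbilou \cite{BEJ} project onto an extended-rational Krylov subspace with adaptively chosen shifts. Unlike a block method, a global method returns an approximation of the form
\begin{equation}\label{rV}
f(A)V\approx r(A)V
\end{equation}
with one \emph{scalar} rational function $r$. It therefore proposes an approximation $r(A)$ of the matrix function itself, which can be applied to further vectors without orthogonalization. The error bounds of \cite{BEJ} concern only \eqref{rV}. This paper is about what \eqref{rV} implies for $f(A)-r(A)$ when $V$ is random. The norm of a fixed matrix is easily estimated from its action on a random block. The difficulty here is that the coefficients of $r$, its poles and its degree have all been chosen to make the error small on that same block.

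The question has a long history for polynomial methods. Greenbaum and Trefethen \cite{GT} introduced the ideal Arnoldi and GMRES problems, in which the starting vector is removed. Faber et al.\ \cite{FJKM} and Toh \cite{Toh} showed that the actual iteration can do better than the ideal one for every starting vector. Hybrid methods \cite{NRT} and polynomial preconditioners \cite{ELM} reuse a computed polynomial on new vectors, and \cite{ELM} suggests using two starting vectors to make this more reliable. Embree, Henningsen, Jackson and Morgan \cite{EHJM} observed that the GMRES polynomial of a random vector often yields an approximate inverse whose accuracy follows the residual. Their bound \cite[Theorem 2]{EHJM} requires $A$ to be diagonalizable and contains the condition number of its eigenvector matrix; see \cite[Appendix C.1]{ACGMM} for a related Hermitian estimate. Sketching theory needs no such assumption. For a general linear family of matrices of dimension $m$, it gives a near-optimal fit from $O(m)$ Gaussian columns, or from roughly $\sqrt m$ adaptive products with a matrix and its transpose \cite{Amsel}. We know of no earlier bound of $f(A)-r(A)$ by the error in \eqref{rV} that holds for all matrices and all degrees with a fixed number of columns.

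We prove such a bound. Suppose that $V$ is Gaussian with $p\ge3$ real or $p\ge2$ complex columns, and that $|f-r|\le M$ on a simply connected neighborhood of the numerical range. Up to a logarithm and a factor given in Theorem~\ref{thm:main}, we have with high probability
\begin{equation}\label{law}
\text{error of }r(A)\ \lesssim\ (\text{error of }r(A)V)^{\frac{p-1}{p+1}}\;M^{\frac{2}{p+1}},
\end{equation}
simultaneously for all $f$ and $r$. Relative to $M$, and asymptotically for small errors, three columns thus preserve one half of the computed digits and nine columns preserve four fifths. Theorem~\ref{thm:sharp} shows that the exponent is exact for every odd $p$, and the loss occurs for the global extended-rational Arnoldi method itself. In particular, one column guarantees no fraction of the digits. For even $p$ we place the best exponent between $(p-1)/(p+1)$ and $p/(p+2)$, leaving aside the case of two real columns.

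The proof regards a new vector as one of $p+1$ Gaussian columns. Spectral factorization then leads to a division problem for analytic functions, of the kind met in Carleson's corona theorem \cite{Carleson}. Rotation invariance shows that the data of this problem have size about $\varepsilon^{1/(p+1)}$ or more, and division costs the inverse square of that size.

Section~2 collects the tools and proves \eqref{law}. Section~3 applies it to the global extended-rational Arnoldi method. For matrices with numerical range in the right half-plane, it also gives approximations built from the Ritz values for which the factor $M$ disappears. Section~4 constructs the examples that limit the exponent. Exact arithmetic is assumed throughout.

\section{Matrix functions on a random block}
\subsection{Preliminaries and notations}
We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The numerical range of $A$ is $\mathbb{W}(A)$, and $\|f\|_\Omega=\sup_\Omega|f|$. The unit disk and circle are $\mathbb{D}$ and $\mathbb{T}$. Integrals over them are taken with respect to area and arc length, normalized to have mass one. The letter $C$ denotes absolute constants, which may change from line to line.

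Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$. In Sections 2 and 3 we assume that
\begin{equation}\label{pcond}
p\ge3\ \text{ if }\mathbb{K}=\mathbb{R},\qquad p\ge2\ \text{ if }\mathbb{K}=\mathbb{C}.
\end{equation}
Let $\nu\ge4$ be the real dimension of $\mathbb{K}^{p+1}$ and put $\beta=8/\nu$. Then
\begin{equation}\label{beta}
\beta\le2,\qquad \frac{2}{p+1}\le\frac\beta2\le\frac4{p+1}.
\end{equation}
Fix a nonzero matrix $B\in\mathbb{C}^{n\times k}$, whose columns are the vectors on which the approximation is to be used. The choice $B=I_n$ gives the whole matrix function. The starting block is
\begin{equation}\label{V}
V=BG/\sqrt p,
\end{equation}
where $G\in\mathbb{K}^{k\times p}$ has independent standard Gaussian entries. Thus $\mathbb{E}\|V\|_F^2=\|B\|_F^2$.

We use three known results. The first is H\"ormander's estimate in one variable.

\begin{proposition}\cite{Hormander,Berndtsson}\label{prop:H}
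Let $\varphi$ be smooth and subharmonic near $\overline{\mathbb{D}}$. Let $F\in L^2(\mathbb{D})$ be scalar or vector valued, with $|F|^2\le H\varphi_{z\bar z}$ for some function $H\ge0$. Then the solution of $u_{\bar z}=F$ of least norm in $L^2(\mathbb{D},e^{-\varphi})$ satisfies
\[
\int_{\mathbb{D}}|u|^2e^{-\varphi}\le\int_{\mathbb{D}}He^{-\varphi}.
\]
\end{proposition}
This is usually stated for scalar $F$ and $\varphi_{z\bar z}>0$. The form above follows by treating the components separately, adding $\eta|z|^2$ to $\varphi$ and letting $\eta\to0$. The second result is the matrix Fej\'er--Riesz theorem, after denominators have been cleared.

\begin{proposition}\cite{Rosenblatt}\label{prop:FR}
A rational matrix function that has no poles on $\mathbb{T}$ and is Hermitian positive definite there equals $PP^*$ on $\mathbb{T}$, where $P$ is a square rational matrix function and neither $P$ nor $P^{-1}$ has poles in $\overline{\mathbb{D}}$.
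\end{proposition}
The third combines the complete form of the Crouzeix--Palencia theorem with Paulsen's similarity theorem.

\begin{proposition}\cite{CP,Paulsen}\label{prop:CP}
If $\phi$ is analytic near $\mathbb{W}(A)$ and $|\phi|\le\rho$ on $\mathbb{W}(A)$, where $\rho>0$, then $\phi(A)=STS^{-1}$ with $\|T\|\le\rho$ and $\|S\|\,\|S^{-1}\|\le1+\sqrt2$.
\end{proposition}

\subsection{Division by a random row}
In this subsection $\varepsilon\in(0,1]$ is fixed and $L=\log(e/\varepsilon)\ge1$. Note that $\varepsilon^{-1/L}\le e$.

The first lemma is a weighted one-variable version of Skoda's division theorem \cite{Skoda}. We include a proof because we need a weight that may be unbounded. It uses the Koszul construction of \cite{Hormander2} and a change of weight due to Berndtsson and Charpentier \cite{BC}.

\begin{lemma}\label{lem:div}
Let the row vector $a$ and the scalar function $h$ be analytic near $\overline{\mathbb{D}}$, with $\varepsilon\le|a|\le1$ on $\overline{\mathbb{D}}$. Put $\omega=(1-|z|^2)^{\beta-1}$. There is a column vector $x$, analytic in $\mathbb{D}$, such that $ax=h$ and
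\begin{equation}\label{div}
\int_{\mathbb{D}}|x|^2\omega\le\frac{CL}{\beta}\int_{\mathbb{D}}\frac{|h|^2}{|a|^4}\,\omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be the vector with components
\[
F_{ij}=h\,\overline{(a_ia_j'-a_i'a_j)}\,/\,|a|^4,\qquad i<j.
\]
Suppose that $u=(u_{ij})_{i<j}$ solves $u_{\bar z}=F$, and extend $u$ to a skew-symmetric matrix. Put
\[
x_i=\frac{h\,\bar a_i}{|a|^2}+\sum_ju_{ij}a_j .
\]
Skew-symmetry gives $ax=h$. Moreover $x$ is analytic, because
\[
\big(\bar a_i/|a|^2\big)_{\bar z}=\sum_ja_j\,\overline{(a_i'a_j-a_ia_j')}\,/\,|a|^4 .
\]
Since $|a|\le1$, we also have $|x|\le|h|\,|a|^{-2}+\sqrt2\,|u|$. It remains to choose $u$.

Let $\varphi=L^{-1}\log|a|^2$. Then $1\le e^{-\varphi}\le e^2$, and Lagrange's identity gives
\[
\varphi_{z\bar z}=\frac{1}{L|a|^4}\sum_{i<j}|a_ia_j'-a_i'a_j|^2,\qquad
|F|^2=H\varphi_{z\bar z}\quad\text{with } H=\frac{L|h|^2}{|a|^4}.
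\]
For $0<\eta<1$ put $\psi=-\log(1+\eta-|z|^2)$ and $\omega_\eta=e^{(1-\beta)\psi}$. A direct computation shows that $|\psi_{\bar z}|^2\le\psi_{z\bar z}$. We claim that some solution $u$ satisfies
\begin{equation}\label{twist}
\min(\beta,1)\int_{\mathbb{D}}|u|^2e^{-\varphi}\omega_\eta\le\int_{\mathbb{D}}He^{-\varphi}\omega_\eta .
\end{equation}
For $\beta\ge1$ this is Proposition~\ref{prop:H} with the weight $\varphi+(\beta-1)\psi$.

For $\beta<1$ put $\gamma=1-\beta$, and let $u$ be the solution of least norm in $L^2(e^{-\varphi})$. It is orthogonal to the analytic functions in that space, so $ue^{\gamma\psi}$ is orthogonal to them in $L^2(e^{-\varphi-\gamma\psi})$. Hence $ue^{\gamma\psi}$ is the solution of least norm in the latter space for the right-hand side $(F+\gamma\psi_{\bar z}u)e^{\gamma\psi}$. By the Cauchy--Schwarz inequality,
\[
|F+\gamma\psi_{\bar z}u|^2\le(H+\gamma|u|^2)\,(\varphi+\gamma\psi)_{z\bar z}.
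\]
Proposition~\ref{prop:H} now gives $\int|u|^2e^{-\varphi}\omega_\eta\le\int(H+\gamma|u|^2)e^{-\varphi}\omega_\eta$. Both sides are finite, and \eqref{twist} follows.

As $\min(\beta,1)\ge\beta/2$, we have proved \eqref{div} with $\omega_\eta$ in place of $\omega$. The right-hand side converges as $\eta\to0$, so the corresponding functions $x$ are locally uniformly bounded. Montel's theorem and Fatou's lemma finish the proof. \qed
\end{proof}

The next lemma controls the factor $|a|^{-4}$ when $a$ is a random combination of the rows of a matrix.

\begin{lemma}\label{lem:mom}
Let $P\in\mathbb{C}^{(p+1)\times(p+1)}$ be invertible, and let $\xi$ be uniformly distributed on the unit sphere of $\mathbb{K}^{p+1}$. Then
\[
\mathbb{E}\,|\xi^*P|^{-\nu}\le|\det P|^{-\nu/(p+1)}.
\]
\end{lemma}
\begin{proof}
The map $\xi\mapsto|\xi^*P|^2$ is a positive definite quadratic form on $\mathbb{R}^\nu$. Let $Q$ be its matrix. Computing the volume of its unit ellipsoid in polar coordinates gives $\mathbb{E}|\xi^*P|^{-\nu}=(\det Q)^{-1/2}$. If $\mathbb{K}=\mathbb{C}$, then $\det Q=|\det P|^4$. If $\mathbb{K}=\mathbb{R}$, then $Q=\frac12(PP^*+\overline{PP^*})$, and concavity of $\log\det$ gives $\det Q\ge|\det P|^2$. \qed
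\end{proof}

We now prove a scalar form of the main result. Fix $R\in(0,1)$. For a scalar or vector valued function $u$ let
\[
M_r(u)=\Big(\int_{\mathbb{T}}|u(r\zeta)|^2\Big)^{1/2}.
\]
If $u$ is meromorphic in $\mathbb{D}$ with finitely many poles, $[u]_-$ denotes the sum of its principal parts. Let $\tau=(\tau_0,\tau_+)$ be a row of $p+1$ rational functions that vanish at infinity and have all their poles in $|z|<R$. Here $\tau_0$ is the first entry and $\tau_+$ contains the other $p$. Define $Z(\tau)$ as the least nonnegative number such that
\begin{equation}\label{Z}
M_1([f\tau_0]_-)\le Z(\tau)\Big(M_R([f\tau_+]_-)+\varepsilon\,\|f\|_{\mathbb{D}}\,M_R(\tau)\Big)
\end{equation}
for all bounded analytic functions $f$ on $\mathbb{D}$. For a fixed denominator, $Z$ is a lower semicontinuous function of the numerators of $\tau$, and hence measurable.

\begin{proposition}\label{prop:key}
Let $U$ be a Haar distributed matrix of order $p+1$, orthogonal if $\mathbb{K}=\mathbb{R}$ and unitary if $\mathbb{K}=\mathbb{C}$. Then, for every $\tau$ as above,
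\[
\mathbb{E}\,Z(\tau U)^2\le CpL\Big(\frac{L}{1-R}\Big)^{\beta}\varepsilon^{-4/(p+1)} .
\]
\end{proposition}
\begin{proof}
We may assume that $\tau\ne0$. On $\mathbb{T}$, the rank one orthogonal projector $\tau^*\tau/|\tau|^2$ is the restriction of a rational function. It is bounded, so it has no poles on $\mathbb{T}$. Proposition~\ref{prop:FR} gives a factorization
\[
PP^*=I-(1-\varepsilon^2)\,\tau^*\tau/|\tau|^2\qquad\text{on }\mathbb{T}.
\]
On $\mathbb{T}$, the singular values of $P$ are $1,\ldots,1,\varepsilon$, and $|\tau P|=\varepsilon|\tau|$. The maximum principle, applied to $P$, to $P^{-1}$ and to their determinants, gives
\begin{equation}\label{P}
\|P\|\le1,\qquad\|P^{-1}\|\le1/\varepsilon,\qquad|\det P|=\varepsilon\qquad\text{on }\overline{\mathbb{D}}.
\end{equation}
Put $R'=R^{1/L}\in[R,1)$, so that $1-R'\ge(1-R)/L$. H\"older's inequality for the Laurent coefficients of $\tau P$, together with $M_1(\tau)\le M_R(\tau)$, gives
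\begin{equation}\label{tauP}
M_{R'}(\tau P)\le M_1(\tau P)^{1-1/L}M_R(\tau P)^{1/L}\le e\,\varepsilon\,M_R(\tau).
\end{equation}

Write $\tau U=(\widetilde\tau_0,\widetilde\tau_+)$. Let $\xi$ be the first column of $U$ and put $a=\xi^*P$. By \eqref{P}, $\varepsilon\le|a|\le1$. Given $f$, expand $[f\widetilde\tau_0]_-=\sum_{j\ge0}c_jz^{-j-1}$ and set
\[
h(z)=\sum_{j\ge0}\bar c_jz^j,\qquad X^2=\sum_{j\ge0}|c_j|^2=M_1([f\widetilde\tau_0]_-)^2 .
\]
The function $h$ is analytic for $|z|<1/R$. Let $x$ be given by Lemma~\ref{lem:div}. The first entry of $U^*Px$ is $ax=h$. The other entries form an analytic vector $w$ with $|w|\le|x|$, and $\tau Px=\widetilde\tau_0h+\widetilde\tau_+w$. Therefore
\[
X^2=\frac1{2\pi i}\oint_{|z|=R'}f\widetilde\tau_0h\,dz
=\frac1{2\pi i}\oint_{|z|=R'}\big(f\,\tau Px-[f\widetilde\tau_+]_-\,w\big)\,dz .
\]
By \eqref{tauP} and the Cauchy--Schwarz inequality,
\begin{equation}\label{X2}
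X^2\le e\Big(M_R([f\widetilde\tau_+]_-)+\varepsilon\|f\|_{\mathbb{D}}M_R(\tau U)\Big)M_{R'}(x).
\end{equation}

It remains to estimate $M_{R'}(x)$. The means $M_r(x)$ increase with $r$, and the integral of $\omega$ over $R'<|z|<1$ is $(1-R'^2)^\beta/\beta$. So \eqref{div} implies
\[
M_{R'}(x)^2\le CL\Big(\frac{L}{1-R}\Big)^\beta\int_{\mathbb{D}}|h|^2|a|^{-4}\omega .
\]
On the circle $|z|=r$, the function $|h|^2$ has mean at most $X^2$ and maximum at most $X^2/(1-r^2)$. We apply H\"older's inequality on each circle, with the exponent $\nu/4=2/\beta\ge1$ for $|a|^{-4}$. This bounds the last integral by $X^2J$, where
\[
J=\int_0^1\Big(\int_{\mathbb{T}}|a(r\zeta)|^{-\nu}\Big)^{4/\nu}(1-r^2)^{\beta/2-1}\,2r\,dr .
\]
The number $J$ does not depend on $f$. Hence \eqref{X2} gives
\[
Z(\tau U)^2\le CL\Big(\frac{L}{1-R}\Big)^\beta J .
\]
Finally, $P$ does not depend on $U$. Jensen's inequality, Lemma~\ref{lem:mom} and \eqref{P} give $\mathbb{E}J\le(2/\beta)\,\varepsilon^{-4/(p+1)}$, and $2/\beta\le p$ by \eqref{beta}. \qed
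\end{proof}

\subsection{The error bound}
Let $\Omega\ne\mathbb{C}$ be a simply connected domain containing $\mathbb{W}(A)$. Let $\phi$ map $\Omega$ conformally onto $\mathbb{D}$, and choose $\rho\in(0,1)$ with $|\phi|\le\rho$ on $\mathbb{W}(A)$. For $0<\delta<1$ and $0<\varepsilon\le1$ put
\begin{equation}\label{Phi}
\Phi(\varepsilon)=\frac{C_0\,p}{\delta\,(1-\rho)^{4/(p+1)}}\;\log^{5/2}(e/\varepsilon)\;\varepsilon^{\frac{p-1}{p+1}} .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $A$, $B$, $\Omega$, $\rho$ and $\delta$ be as above, let $p$ satisfy \eqref{pcond}, and let $V$ be the random block \eqref{V}. With probability at least $1-\delta$, the implication
\begin{equation}\label{main}
\|f(A)V\|_F\le\varepsilon\|B\|_F\quad\Longrightarrow\quad\|f(A)B\|_F\le\Phi(\varepsilon)\|B\|_F
\end{equation}
holds simultaneously for all $\varepsilon\in(0,1]$ and all $f$ analytic in $\Omega$ with $\|f\|_\Omega\le1$.
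\end{theorem}
\begin{proof}
Assume first that $\Omega=\mathbb{D}$ and $\|A\|\le\rho$. Put $D=(I-A^*A)^{1/2}$ and $R^2=(1+\rho^2)/2$. Then $\rho<R$ and $1-R\ge(1-\rho)/4$. Also $D^2\preceq2(R^2I-A^*A)$. Summing telescoping series gives, for every vector $v$,
\begin{equation}\label{iso}
\sum_{j\ge0}|DA^jv|^2=|v|^2,\qquad\sum_{j\ge0}R^{-2j-2}|DA^jv|^2\le2|v|^2 .
\end{equation}
Let $g_0\in\mathbb{K}^k$ and $y\in\mathbb{C}^n$ be standard Gaussian vectors, independent of each other and of $G$. Put $v_0=Bg_0/\sqrt p$ and
\[
\tau(z)=y^*D(zI-A)^{-1}[v_0,V].
\]
Since $(f(z)I-f(A))(zI-A)^{-1}$ is analytic in $\mathbb{D}$, we have
\begin{equation}\label{ftau}
[f\tau]_-=y^*D(zI-A)^{-1}f(A)[v_0,V].
\end{equation}

Fix $\varepsilon$. Let $\mathbb{E}'$ denote expectation over $y$ and $g_0$ only, and put $\Xi_\varepsilon(G)^2=\mathbb{E}'Z(\tau)^2$. The law of $[g_0,G]$ is invariant under right multiplication by an independent Haar matrix $U$. Thus $\tau$ and $\tau U$ have the same law, and Proposition~\ref{prop:key} and \eqref{beta} give
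\begin{equation}\label{Xi}
\mathbb{E}\,\Xi_\varepsilon^2\le Cp\,\log^3(e/\varepsilon)\,(1-\rho)^{-8/(p+1)}\varepsilon^{-4/(p+1)} .
\end{equation}

Now fix $G$, and then any $f$. Let $X=M_1([f\tau_0]_-)$. By \eqref{iso} and \eqref{ftau},
\begin{gather*}
\mathbb{E}'X^2=\|f(A)B\|_F^2/p,\qquad
\mathbb{E}'M_R([f\tau_+]_-)^2\le2\|f(A)V\|_F^2,\\
\mathbb{E}'M_R(\tau)^2\le2(\|B\|_F+\|V\|_F)^2 .
\end{gather*}
Every centered Gaussian vector $g$ satisfies $\mathbb{E}|g|^4\le3(\mathbb{E}|g|^2)^2$. Using this first for $y$ and then for $g_0$ gives $\mathbb{E}'X^4\le9(\mathbb{E}'X^2)^2$. By H\"older's inequality, $\mathbb{E}'X^2\le(\mathbb{E}'X)^{2/3}(\mathbb{E}'X^4)^{1/3}$, and hence $(\mathbb{E}'X^2)^{1/2}\le3\,\mathbb{E}'X$. We apply $\mathbb{E}'$ to \eqref{Z} and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{pathwise}
\|f(A)B\|_F\le3\sqrt{2p}\;\Xi_\varepsilon(G)\Big(\|f(A)V\|_F+\varepsilon\|f\|_{\mathbb{D}}\big(\|B\|_F+\|V\|_F\big)\Big).
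\end{equation}
This holds for every $G$ and every $f$, and $\Xi_\varepsilon(G)$ does not depend on $f$.

Let $\varepsilon_j=e^{1-j}$ for $j\ge1$. By Markov's inequality, with probability at least $1-\delta$ we have
\[
\|V\|_F^2\le\frac2\delta\|B\|_F^2\qquad\text{and}\qquad\Xi_{\varepsilon_j}^2\le\frac{4j^2}{\delta}\,\mathbb{E}\,\Xi_{\varepsilon_j}^2\quad\text{for all }j\ge1 .
\]
Given $\varepsilon\in(0,1]$, choose $j$ with $\varepsilon_j\le\varepsilon<e\varepsilon_j$. Then $j\le2\log(e/\varepsilon)$. On the event above, \eqref{Xi} and \eqref{pathwise} give, for all $f$ and $\varepsilon$,
\begin{equation}\label{linear}
\|f(A)B\|_F\le\frac{Cp\,\log^{5/2}(e/\varepsilon)}{\delta\,(1-\rho)^{4/(p+1)}\,\varepsilon^{2/(p+1)}}
\Big(\|f(A)V\|_F+\varepsilon\|f\|_\Omega\|B\|_F\Big).
\end{equation}

In the general case, write $\phi(A)=STS^{-1}$ as in Proposition~\ref{prop:CP}. Then $f(A)=S\,(f\circ\phi^{-1})(T)\,S^{-1}$. Applying \eqref{linear} to $T$, $S^{-1}B$ and $f\circ\phi^{-1}$ gives \eqref{linear} for $A$, $B$ and $f$, with $C$ multiplied by $1+\sqrt2$. This implies \eqref{main}. \qed
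\end{proof}

A logarithmic number of columns removes the loss of digits. Indeed, if $p+1\ge\log\frac1{\varepsilon(1-\rho)}$, then
\[
\Phi(\varepsilon)\le e^4C_0\,p\,\delta^{-1}\log^{5/2}(e/\varepsilon)\,\varepsilon .
\]
The numerical range entered the proof only through Proposition~\ref{prop:CP}. The theorem therefore also holds for a smaller simply connected domain containing the spectrum, provided that $\phi(A)=STS^{-1}$ with $\|T\|\le\rho$. In that case $\Phi$ is multiplied by $\|S\|\,\|S^{-1}\|$.

\section{Application to the approximation of matrix functions}
We recall the method of \cite{BEJ}. Let $s_1,\ldots,s_m\notin\mathbb{W}(A)$ be the shifts, let $q_m(z)=\prod_i(z-s_i)$, and let $\Pi_j$ be the space of polynomials of degree at most $j$. The global extended-rational Krylov subspace is
\[
\mathcal{RK}^e_m(A,V)=\{r(A)V:\ r\in\Pi_{2m-1}/q_m\}.
\]
As in \cite{BEJ}, we consider steps $m$ at which it has dimension $2m$. Let $\mathcal{V}_{2m}=[V_1,\ldots,V_{2m}]$ be a basis that is orthonormal in the Frobenius inner product, with $V_1=V/\|V\|_F$. Let $\mathcal{T}_{2m}$ be the matrix with entries $\mathrm{trace}(V_i^*AV_j)$ and $\chi$ its characteristic polynomial. The zeros $\theta_1,\ldots,\theta_{2m}$ of $\chi$ are the Ritz values. They lie in $\mathbb{W}(I_p\otimes A)=\mathbb{W}(A)$. We need three facts from \cite[Section 3]{BEJ}; see also \cite{Guttel}.
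\begin{enumerate}
\item The approximation $f^{er}_{2m}=\|V\|_F\mathcal{V}_{2m}(f(\mathcal{T}_{2m})e_1\otimes I_p)$ is exact on $\Pi_{2m-1}/q_m$. Hence $f^{er}_{2m}=r_{2m}(A)V$, where $r_{2m}\in\Pi_{2m-1}/q_m$ is the Hermite interpolant of $f$ at the Ritz values.
\item The polynomial $\chi$ minimizes $\|g(A)q_m(A)^{-1}V\|_F$ among monic polynomials $g$ of degree $2m$.
\item With $g_{2m}=\chi/q_m$ and a zero initial guess, the residual for $(A-\sigma I)X=V$ is
\begin{equation}\label{res}
R_{2m}(\sigma)=g_{2m}(A)V/g_{2m}(\sigma).
\end{equation}
\end{enumerate}
Let $\mathcal{E}$ be the event in Theorem~\ref{thm:main}. It has probability at least $1-\delta$ and involves neither $f$, nor $m$, nor the shifts. These may therefore depend on $V$ in any way.

\begin{corollary}\label{cor:f}
Suppose that $\mathcal{E}$ occurs. Let $f$ be analytic in $\Omega$, let the shifts lie outside $\Omega$, and suppose that $\|f-r_{2m}\|_\Omega\le M$ with $0<M<\infty$. If $\|f(A)V-f^{er}_{2m}\|_F\le\varepsilon M\|B\|_F$ for some $\varepsilon\in(0,1]$, then
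\[
\|f(A)B-r_{2m}(A)B\|_F\le\Phi(\varepsilon)\,M\,\|B\|_F .
\]
\end{corollary}
\begin{proof}
Apply \eqref{main} to $(f-r_{2m})/M$. \qed
\end{proof}

This is the precise form of \eqref{law}. The number $M$ is the supremum of a known scalar function. If it is small, the Crouzeix--Palencia bound already controls the error. The corollary covers the case in which the method has adapted to $A$, so that $r_{2m}$ is accurate on $V$ without being accurate on $\mathbb{W}(A)$. In that case $M$ may be large, and it may grow exponentially with $m$, but it enters only with the power $2/(p+1)$ and through the logarithm. The same argument applies to restarted global methods, since their output also has the form \eqref{rV}.

\subsection{Shifted linear systems}
In this subsection and the next, $\Omega$ is the open right half-plane and $\mathbb{W}(A)\subset\Omega$. Suppose, for instance, that $\lambda_-\le|z|\le\lambda_+$ and $|\arg z|\le\vartheta<\pi/2$ on $\mathbb{W}(A)$. The map $\phi(z)=(z-\lambda)/(z+\lambda)$ with $\lambda=\sqrt{\lambda_-\lambda_+}$ allows the choice $1-\rho=\frac12\cos\vartheta\,\sqrt{\lambda_-/\lambda_+}$. The ratio $\lambda_+/\lambda_-$ then enters \eqref{Phi} with the power $2/(p+1)$.

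The factor $M$ can now be removed by placing the poles at the reflected Ritz values. Put
\[
\chi^\sharp(z)=\prod_{j=1}^{2m}(z+\bar\theta_j),\qquad b=\chi/\chi^\sharp .
\]
Let $\mathcal{I}f\in\Pi_{2m-1}/\chi^\sharp$ be the Hermite interpolant of $f$ at the Ritz values. It is determined by $f$ and $\mathcal{T}_{2m}$, and applying $(\mathcal{I}f)(A)$ to a vector takes $2m$ shifted solves. For $f_\sigma(z)=(z-\sigma)^{-1}$ with $\mathrm{Re}\,\sigma\le0$, it is the skeleton approximation used in \cite{DKZ}:
\begin{equation}\label{skel}
(\mathcal{I}f_\sigma)(z)=\frac{1-b(z)/b(\sigma)}{z-\sigma}.
\end{equation}

\begin{corollary}\label{cor:shift}
Let $\Omega$ be the right half-plane, and suppose that $\mathcal{E}$ occurs. If, for some $\varepsilon\in(0,1]$,
\begin{equation}\label{stop}
\sup_{\sigma\in i\mathbb{R}}\|R_{2m}(\sigma)\|_F\le\varepsilon\|B\|_F,
\end{equation}
then $X(\sigma)=(\mathcal{I}f_\sigma)(A)B$ satisfies
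\[
\sup_{\mathrm{Re}\,\sigma\le0}\|B-(A-\sigma I)X(\sigma)\|_F=\|b(A)B\|_F\le\Phi(\varepsilon)\|B\|_F .
\]
\end{corollary}
\begin{proof}
We have $b=(q_m/\chi^\sharp)\,g_{2m}$. The first factor is bounded and analytic in the closed right half-plane, and its modulus on $i\mathbb{R}$ is $1/|g_{2m}|$. Von Neumann's inequality for the half-plane and \eqref{res} give
\[
\|b(A)V\|_F\le\|g_{2m}(A)V\|_F\,\sup_{i\mathbb{R}}\frac1{|g_{2m}|}\le\varepsilon\|B\|_F .
\]
Since $\|b\|_\Omega=1$, \eqref{main} gives $\|b(A)B\|_F\le\Phi(\varepsilon)\|B\|_F$. By \eqref{skel}, the residual of $X(\sigma)$ is $b(A)B/b(\sigma)$. Finally, $|1/b(\sigma)|\le1$ for $\mathrm{Re}\,\sigma\le0$, with equality on $i\mathbb{R}$. \qed
\end{proof}

The left-hand side of \eqref{stop} is the quantity that motivates the choice of shifts in \cite[Section 3.2]{BEJ}. It can be computed from the small matrices of the process. Thus a run on $p$ columns gives a probabilistic residual bound for all $k$ columns of $B$ together, however large $k$ is.

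\subsection{Application to the approximation of $e^{-tA}B$, $t>0$}
The same test controls the exponential. Let $r_t$ be the image of $z\mapsto e^{-tz}$ under $\mathcal{I}$, and let $\mu=\min\{\mathrm{Re}\,z:z\in\mathbb{W}(A)\}>0$.

\begin{corollary}
Under the assumptions of Corollary~\ref{cor:shift},
\[
\Big(2\mu\int_0^\infty\|e^{-tA}B-r_t(A)B\|_F^2\,dt\Big)^{1/2}\le\Phi(\varepsilon)\|B\|_F .
\]
\end{corollary}
\begin{proof}
The operator $\mathcal{I}$ is linear and uses finitely many values and derivatives at points of the right half-plane. It therefore commutes with the Laplace transform in $t$. By \eqref{skel}, the transform of the error is $(A+sI)^{-1}b(A)B/b(-s)$. Since $|b|=1$ on $i\mathbb{R}$, Plancherel's theorem gives
\[
\int_0^\infty\|e^{-tA}B-r_t(A)B\|_F^2\,dt=\int_0^\infty\|e^{-tA}b(A)B\|_F^2\,dt .
\]
Now use $\|e^{-tA}\|\le e^{-\mu t}$ and Corollary~\ref{cor:shift}. \qed
\end{proof}

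\subsection{The ideal Arnoldi problem}
The ideal Arnoldi problem \cite{GT} asks for the least value of $\|g(A)\|$ over monic polynomials $g$ of degree $j$. The polynomial global Arnoldi method computes the monic polynomial $\chi_j$ that minimizes $\|g(A)V\|_F$. The two are related as follows.

\begin{corollary}
Let $\mathbb{W}(A)\subset\overline{\mathbb{D}}$, let $j\ge1$, and let $V$ be given by \eqref{V} with $B=I_n$ and $p$ as in \eqref{pcond}. Define $\Phi$ by \eqref{Phi} with $\rho=j/(j+1)$. With probability at least $1-\delta$, if the process reaches step $j$ and $\|\chi_j(A)V\|_F\le2^j\sqrt n\,\varepsilon$ for some $\varepsilon\in(0,1]$, then
\[
\min_{g\ \mathrm{monic},\ \deg g=j}\|g(A)\|\le\|\chi_j(A)\|_F\le2^{j+1}\sqrt n\,\Phi(\varepsilon).
\]
\end{corollary}
\begin{proof}
Take $\Omega=(1+1/j)\mathbb{D}$. The zeros of $\chi_j$ lie in $\overline{\mathbb{D}}$, so $\|\chi_j\|_\Omega\le(2+1/j)^j\le2^{j+1}$. Apply Theorem~\ref{thm:main} to $2^{-j-1}\chi_j$. \qed
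\end{proof}

\section{Examples}
This section shows that the loss of digits in Theorem~\ref{thm:main} does occur. The examples are exact constructions. We now allow any $p\ge1$, and put
\[
\alpha_p^*=\frac{p-1}{p+1}\quad(p\text{ odd}),\qquad\alpha_p^*=\frac{p}{p+2}\quad(p\text{ even}).
\]

\subsection{A family of nilpotent matrices}
Let $p=2l-1$ be odd, let $d\ge2$ be an integer, and put $N=ld$ and $K=2N+2d$. The matrices are built from the following polynomials.

\begin{lemma}\label{lem:alg}
There are real polynomials $b_1,\ldots,b_{p+1}$ in $z,t$ and an ideal $\mathfrak a$ of $\mathbb{C}[z,t]$ with these properties.
\begin{enumerate}
\item[(a)] $\mathfrak a$ contains a power of $z$, but $t^{d-2}\notin\mathfrak a$.
\item[(b)] $b_1(z,0)=z^{2N}$ and $b_j(z,0)=0$ for $j\ge2$. Moreover, $b_{p+1}\equiv t^{N-d+1}z^{2d-1}$ modulo $t^{N-d+2}$.
\item[(c)] If $c_j\in\mathbb{C}[z,t]$ and $\sum_jc_jb_j$ lies in the ideal $(z^K,t^N)$, then every $c_j$ lies in $\mathfrak a$.
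\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\mathbb{C}[z,t]$ with the symmetric polynomials in $\mathbb{C}[x,y]$ by setting $z=x+y$ and $t=xy$. Give $x$, $y$ and $z$ weight one, and $t$ weight two. Define
\[
\mathfrak a=\{c\in\mathbb{C}[z,t]:\ (x-y)\,c\in(x^d,y^d)\},
\]
where $(x^d,y^d)$ is an ideal of $\mathbb{C}[x,y]$. Every homogeneous $c$ of weight at least $2d-1$ lies in $\mathfrak a$. On the other hand,
\[
(x-y)t^{d-2}=x^{d-1}y^{d-2}-x^{d-2}y^{d-1}\notin(x^d,y^d).
\]
This proves (a).

In the ring $\mathcal{L}=\mathbb{C}[z,z^{-1},t]/(t^N)$, the truncated series
\[
\hat y=\frac z2\Big(1-\sqrt{1-4t/z^2}\Big)=\frac tz+\frac{t^2}{z^3}+\frac{2t^3}{z^5}+\cdots
\]
satisfies $(z-\hat y)\hat y=t$. So the substitution $x\mapsto z-\hat y$, $y\mapsto\hat y$ defines a ring homomorphism $\iota:\mathbb{C}[x,y]\to\mathcal{L}$ that fixes $z$ and $t$ and preserves weights. We have
\begin{equation}\label{iota}
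\iota(x^iy^j)\equiv t^jz^{i-j}\pmod{t^{j+1}} .
\end{equation}
By looking at the lowest power of $y$ in a homogeneous polynomial, we see that the kernel of $\iota$ is $(y^N)$. For $0\le i<l$ and $1\le j\le p+1$ put
\[
\mu_{2i+1}=x^{d(l-1-i)}y^{di},\qquad\mu_{2i+2}=y\,\mu_{2i+1},\qquad b_j=z^{N+d}\,\iota(\mu_j),
\]
where $b_j$ is represented with degree less than $N$ in $t$. Each $b_j$ is homogeneous of weight $2N$ or $2N+1$, so it contains no negative power of $z$. Since $\mu_1=x^{N-d}$ and $\mu_{p+1}=y^{N-d+1}$, property (b) follows from \eqref{iota}.

To prove (c), we may assume that all terms $c_jb_j$ are homogeneous of the same weight. If this weight is at least $K$, then each $c_j$ has weight at least $2d-1$ and lies in $\mathfrak a$. Otherwise $\sum_jc_jb_j$ is a multiple of $t^N$, so $\sum_jc_j\mu_j$ lies in the kernel of $\iota$. That is,
\[
\sum_{i=0}^{l-1}(c_{2i+1}+c_{2i+2}\,y)\,(x^d)^{l-1-i}(y^d)^i\in\big((y^d)^l\big).
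\]
The ring $\mathbb{C}[x,y]$ is free over $\mathbb{C}[x^d,y^d]$, with the basis $x^iy^j$, $0\le i,j<d$. Expand in this basis and compare the terms of degree $l-1$ in $x^d,y^d$. This gives $c_{2i+1}+c_{2i+2}\,y\in(x^d,y^d)$ for each $i$. Exchanging $x$ and $y$ gives $c_{2i+1}+c_{2i+2}\,x\in(x^d,y^d)$. Subtracting shows that $c_{2i+2}\in\mathfrak a$, and then $c_{2i+1}\in\mathfrak a$ as well. \qed
\end{proof}

For real $t$, consider the $\mathbb{C}[z]$-module with generators $e_0,\ldots,e_{p+1}$ and relations
\[
z^Ke_0=0,\qquad z^Ke_j=b_j(z,t)\,e_0\quad(1\le j\le p+1).
\]
We identify it with $\mathbb{C}^n$, $n=(p+2)K$, by taking the elements $z^ie_j$, $0\le i<K$, as the standard basis. Let $\widetilde A_t$ be the real matrix of multiplication by $z$. It consists of $p+2$ nilpotent Jordan blocks of order $K$, of which $p+1$ feed into the remaining one. For $v=\sum_jv_j(z)e_j$ and any polynomial $u$,
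\begin{equation}\label{action}
\widetilde A_t^K\,u(\widetilde A_t)\,v=\Big(u\sum_{j\ge1}v_jb_j\ \bmod z^K\Big)e_0 .
\end{equation}

\noindent{\bf Example 1}
Let $p=1$ and $d=2$. Then $K=8$, $b_1=z^4$ and $b_2=tz^3$. For $v=e_1+ce_2$ and $g(z)=z^{12}-ctz^{11}$, formula \eqref{action} gives
\[
g(\widetilde A_t)v=-c^2t^2z^6e_0,\qquad g(\widetilde A_t)e_2=(tz^7-ct^2z^6)e_0 .
\]
Thus $g$ has size $t^2$ on $v$ and size $t$ as a matrix. Larger values of $d$ increase the loss.

\begin{theorem}\label{thm:sharp}
Let $p\ge1$ and $\alpha>\alpha_p^*$. There are positive integers $n,m,N,N'$ with $N'<\alpha N$, a constant $c>0$, and real $n\times n$ matrices $A_t$ with $\|A_t\|\le1/2$, defined for small $t>0$, such that the following hold. Both minima are over monic polynomials of degree $2m$.
\begin{enumerate}
\item[(i)] $\min_g\|g(A_t)\|\ge c\,t^{N'}$.
\item[(ii)] For almost every $V\in\mathbb{K}^{n\times p}$, we have $0<\min_g\|g(A_t)V\|_F=O(t^N)$ as $t\to0$.
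\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=2l-1$ be odd. Put $N'=N-d+1$ and $2m=K+2N$. Then $N'/N=\alpha_p^*+1/N$, which is less than $\alpha$ when $d$ is large. By Lemma~\ref{lem:alg}(b), $\|\widetilde A_0\|=\sqrt2$. Hence $A_t=\widetilde A_t/4$ has norm at most $1/2$ for small $t$. Scaling changes both minima by a constant factor, so it suffices to treat $\widetilde A_t$.

Write a monic polynomial of degree $2m$ as $g=g_0+z^Ku$, where $\deg g_0<K$ and $u$ is monic of degree $2N$. The component of $g(\widetilde A_t)e_{p+1}$ in the block generated by $e_0$ is
\[
ub_{p+1}\bmod z^K=t^{N'}\big(z^{2d-1}u+O(t)\,|u|\big),
\]
where $|u|\ge1$ is the norm of the coefficient vector of $u$. The main term is not truncated, because its degree is $K-1$. This proves (i).

For (ii), write the columns of $V$ as $\sum_jv_{ji}(z)e_j$, $1\le i\le p$, and put $w_i=\sum_{j\ge1}v_{ji}b_j$. For almost every $V$, the matrix $[v_{ji}(0)]_{j,i=1}^p$ is invertible. We claim that in this case
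\begin{equation}\label{notin}
t^{d-2}b_{p+1}\notin(w_1,\ldots,w_p,z^K,t^N).
\end{equation}
Suppose instead that $t^{d-2}b_{p+1}-\sum_ic_iw_i\in(z^K,t^N)$. By Lemma~\ref{lem:alg}(c),
\[
\sum_iv_{ji}c_i\in\mathfrak a\quad(1\le j\le p),\qquad t^{d-2}-\sum_iv_{p+1,i}\,c_i\in\mathfrak a .
\]
Since $z$ is nilpotent modulo $\mathfrak a$, the matrix $[v_{ji}(z)]_{j,i=1}^p$ is invertible modulo $\mathfrak a$. So all $c_i$ lie in $\mathfrak a$, and then $t^{d-2}\in\mathfrak a$. This contradicts Lemma~\ref{lem:alg}(a) and proves \eqref{notin}.

In the finite dimensional algebra $\mathcal{G}=\mathbb{C}[z,t]/(z^K,t^N)$ we have $t^{d-2}b_{p+1}=t^{N-1}z^{2d-1}$. By \eqref{notin}, some linear functional on $\mathcal{G}$ vanishes on the ideal generated by the $w_i$, but not at $t^{N-1}z^{2d-1}$. The bilinear form that sends $(u,w)$ to the coefficient of $z^{K-1}t^{N-1}$ in $uw$ is nondegenerate on $\mathcal{G}$. Let $u$ represent the functional with respect to this form. Then $uw_i=0$ in $\mathcal{G}$ for all $i$, and the coefficient of $z^{K-2d}=z^{2N}$ in $u(z,0)$ is nonzero.

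By the Weierstrass preparation theorem in $\mathbb{C}[[z,t]]$, $u$ is a unit times a monic polynomial in $z$ of degree at most $2N$. Drop the unit, truncate modulo $t^N$ and multiply by a power of $z$. We obtain a polynomial $u_1(z,t)$, monic of degree $2N$ in $z$, with $u_1w_i\in(z^K,t^N)$ for all $i$. By \eqref{action}, the polynomial $g_t(z)=z^Ku_1(z,t)$ satisfies $\|g_t(\widetilde A_t)V\|_F=O(t^N)$.

It remains to show that the minimum in (ii) is positive. The coefficient of $z^{2d-1}$ in $w_1$ is a polynomial in $t$ and the entries of the first column of $V$. It is not identically zero, as the column $e_{p+1}$ shows. For almost every $V$ it is therefore nonzero for all small $t>0$, and then $\widetilde A_t^{2m}V\ne0$ by \eqref{action}. Since $\widetilde A_t$ is nilpotent, no nonzero polynomial of degree at most $2m$ annihilates $V$.

For even $p$, use the matrices constructed for $p+1$ columns and append a generic column to $V$. Here $\alpha^*_{p+1}=\alpha^*_p$, and the positivity argument used only the first column. \qed
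\end{proof}

\subsection{Consequences for the global extended-rational Arnoldi method}
Theorem~\ref{thm:sharp} concerns the ideal Arnoldi value and the value computed by the polynomial method. The same loss occurs for the extended-rational method.

\begin{corollary}\label{cor:sharp}
Let $A_t$, $m$, $N$ and $N'$ be as in Theorem~\ref{thm:sharp}. Apply $m$ steps of the global extended-rational Arnoldi method to $(A_t-I)X=V$, with any shifts satisfying $|s_i|\ge2$. The shifts may depend on $t$ and $V$. For almost every $V$ and all small $t>0$, the subspace has dimension $2m$, and the residual function $\pi_t=g_{2m}/g_{2m}(1)$ satisfies
\[
\|\pi_t\|_{\mathbb{D}}=O(1),\qquad\|\pi_t(A_t)V\|_F=O(t^N),\qquad\|\pi_t(A_t)\|\ge c'\,t^{N'}
\]
with a constant $c'>0$.
\end{corollary}
\begin{proof}
The dimension is $2m$ because the minimum in Theorem~\ref{thm:sharp}(ii) is positive. Replace $q_m$ by its multiple $\tilde q=\prod_i(1-z/s_i)$, which leaves $\pi_t$ unchanged. On $\overline{\mathbb{D}}$ we have $2^{-m}\le|\tilde q|\le2^m$, so $\tilde q(A_t)$ and its inverse have norm at most $2^m$. The Ritz values have modulus at most $1/2$, so $4^{-m}\le|\chi(1)|\le\|\chi\|_{\mathbb{D}}\le4^m$. This gives the first estimate. The second follows from the minimizing property of $\chi$ and Theorem~\ref{thm:sharp}(ii). The third follows from Theorem~\ref{thm:sharp}(i). \qed
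\end{proof}

Take $B=I_n$, $\Omega=\mathbb{D}$ and $\rho=1/2$, and replace the exponent in \eqref{Phi} by some $\alpha>\alpha_p^*$. Since $N'<\alpha N$, Corollary~\ref{cor:sharp} shows that, for almost every $V$, a constant multiple of $\pi_t$ violates \eqref{main} for all small $t$. The probability that \eqref{main} holds therefore tends to zero with $t$. This remains so if $C_0$ is allowed to depend on $n$, $m$, $p$ and $\delta$. Table~\ref{tab} compares the two bounds on the exponent.

\begin{table}[h]
\caption{Bounds on the best exponent in \eqref{main}. The guaranteed value for $p=2$ requires complex columns. For $p=1$, the exponent $0$ is given by the Crouzeix--Palencia bound.}\label{tab}
\centering
\begin{tabular}{l|c|c|c|c|c|c|c}
\hline
number of columns $p$ & $1$ & $2$ & $3$ & $4$ & $5$ & $9$ & $10$\\
\hline
guaranteed exponent & $0$ & $1/3$ & $1/2$ & $3/5$ & $2/3$ & $4/5$ & $9/11$\\
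upper limit $\alpha_p^*$ & $0$ & $1/2$ & $1/2$ & $2/3$ & $2/3$ & $4/5$ & $5/6$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
The scalar function computed by a global Krylov method from a Gaussian block, with at least three real or two complex columns, inherits part of its accuracy as an approximation of the whole matrix function. This holds for every matrix. Relative to the size of the error function on a neighborhood of the numerical range, the fraction $(p-1)/(p+1)$ of the digits is asymptotically preserved. The fraction is exact for odd $p$, and it is zero for a single vector. For matrices with numerical range in the right half-plane, the residuals of one run bound the errors of approximations with poles at the reflected Ritz values, both for shifted systems and for the exponential. We have not determined the exact exponent for even $p$, and Theorem~\ref{thm:main} does not cover two real columns.

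\end{document}
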